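# Partially-shared pessimistic linear bilevel multi-follower programming: exact penalty, smallest candidate set, and its size

Claude

*Autonomous unpublished manuscript*

## Abstract

In a partially-shared pessimistic bilevel multi-follower (PBLMF) problem, the followers must agree on a common variable, and the leader guards against their worst joint reaction. Zheng, Zhu and Yuan gave an exact penalty theorem and a vertex theorem for two linear followers. Their proof needs agreement at every decision of the leader. We treat $M$ linear followers, assuming only that the constraint region is a polytope and that they agree at some decision.

We give an exact penalty whose threshold does not grow with $M$ when the leader's objective is normalized, the other data are bounded integers, and the numbers of leader, shared and per-follower variables are bounded. We also identify the smallest set that contains an optimal decision for every linear objective of the leader.

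Fix the numbers $n\ge2$ of leader variables and $l$ of shared variables, and allow followers of bounded size and at most $M$ leader constraints. The worst-case size of this set is then $\Theta(M^{n+l/2})$ for even $l$, and $M^{n+(l-1)/2}$ up to a factor $\log M$ for odd $l$. The vertex set used previously can have order $M^{n+l}$.

**Keywords:** bilevel programming; pessimistic formulation; shared variables; exact penalty; upper bound theorem

## 1 Introduction

Bilevel programming describes decisions taken by a leader who anticipates an optimal reply [1]. If that reply is not unique, the optimistic formulation lets the leader select it, while the pessimistic formulation charges the leader with the worst one [2].

The pessimistic linear problem with one follower has been studied extensively. Aboussoror and Mansouri [3] adapted the duality gap penalty of Anandalingam and White [4] to it. Zheng, Fang and Wan [5] showed that a solution occurs at a vertex of the constraint region. Zeng [6] obtained an optimistic reformulation by copying the follower's variables, and Henke *et al.* [7] derived further reformulations with penalty parameters of polynomial encoding length. Ketkov and Prokopyev [8] and Buchheim and Duer [9] classified the complexity when a dimension of the whole lower level is bounded.

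With many followers, the lower level is large even if each follower is small. Aussel, Salas and Schmidt [10] showed that the pessimistic linear problem is $\Sigma_2^p$-complete when the followers play a generalized Nash game. In the model of Shi *et al.* [11], the followers instead decide a shared variable together. Zheng, Zhu and Yuan [12] introduced its pessimistic version. For two followers, their Theorem 3.2 states that the duality gap penalty is exact for some finite parameter. Their Theorem 3.3 places an optimal decision in the set $Q$ of projected vertices of the constraint region. The proof selects, for every decision of the leader, a shared variable that is optimal for both followers. Such a value need not exist.

**Example 1.1** A company provides a capacity $x\in[0,1]$, and two teams must settle on its use $z\in[0,x]$. The first team minimizes $z$ and the second maximizes it. They agree only when $x=0$. We shall see that the penalty of [12] selects $x=1$ for every parameter.

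This paper makes three contributions, for any number of followers and without requiring agreement everywhere.

(i) We determine the smallest set $E$ that can replace $Q$ in the vertex theorem (Theorem 3.1).

(ii) We give a corrected exact penalty. For integer data its threshold is explicit and depends on $M$ only through the norm of the leader's objective (Theorem 3.2).

(iii) For fixed $n$ and $l$ and followers of bounded size, we determine the worst-case growth of $|E|$. The exponent of $M$ is $n+\lfloor l/2\rfloor$ if $n\ge2$, and $1$ if $n=1$ (Theorem 4.1). This is the main result. The order is exact except when $n\ge 2$ and $l$ is odd, where a gap of at most $\log M$ remains.

Section 2 sets up the problem and its penalty. Section 3 proves (i) and (ii) and states an algorithm. Section 4 proves (iii). Section 5 revisits the investment model of [12], and Section 6 concludes.

## 2 Concept and penalty function of partially-shared linear PBLMF

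The leader chooses $x$ in a polyhedron $X\subseteq\mathbb R^n$. Follower $i=1,\dots,M$ has a private variable $y_i\in\mathbb R^{m_i}$, shares $z\in\mathbb R^l$ with the others, and solves

$$\min_{y_i,z\ge0}\ u_i^Ty_i+v_i^Tz\quad\text{s.t.}\quad A_ix+B_iy_i+C_iz\le b_i, \tag{1}$$

where $b_i\in\mathbb R^{q_i}$. Let $\Psi_i(x)$ be the solution set of (1) and $\theta_i(x)$ its optimal value. We write $\eta=(y_1,\dots,y_M,z)$ and

$$U_i(\eta)=u_i^Ty_i+v_i^Tz,\qquad U=\sum_iU_i,\qquad \theta=\sum_i\theta_i .$$

The leader's cost is $F(x,\eta)=c^Tx+L(\eta)$, where $L(\eta)=\sum_id_i^Ty_i+s^Tz$. Let $\|F\|_1$ be the sum of the absolute values of its coefficients.

**Definition 1**

(a) The constraint region $S$ consists of the pairs $(x,\eta)$ with $x\in X$ that satisfy the constraints of all followers. Its projection to the $x$-space is $S(X)$, and $S(x)=\{\eta:(x,\eta)\in S\}$.

(b) The joint reaction set is $\Psi(x)=\{\eta\in S(x):(y_i,z)\in\Psi_i(x)\text{ for all }i\}$.

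(c) The agreement set is $D=\{x:\Psi(x)\ne\emptyset\}$.

For $x\in D$, let $f(x)=\max_{\eta\in\Psi(x)}L(\eta)$ and $\varphi(x)=c^Tx+f(x)$. The leader solves

$$P:\qquad \varphi^*=\min_{x\in D}\varphi(x).$$

All extrema in this section are finite under Assumption (A) of Section 3.

**Definition 2** ([12]) A pair $(x^*,\eta^*)$ with $\eta^*\in\Psi(x^*)$ is a pessimistic solution if $F(x^*,\eta^*)=\varphi(x^*)=\varphi^*$.

**Definition 3** A point $x\in D$ is a *corner* if it is not the midpoint of a nondegenerate segment in $D$ on which $\theta$ is affine. The set of corners is denoted by $E$.

The set $E$ does not depend on the leader's objective. We write $V(\cdot)$ for the vertex set of a polyhedron, and $Q$ for the projection of $V(S)$ to the $x$-space.

On $S$, the gaps $G_i(x,\eta)=U_i(\eta)-\theta_i(x)$ are nonnegative. Their sum $G$ vanishes exactly when $\eta\in\Psi(x)$. For $x\in S(X)$ and $\rho>0$, put

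$$f_\rho(x)=\max_{\eta\in S(x)}\,[L(\eta)-\rho G(x,\eta)],\qquad \delta(x)=\min_{\eta\in S(x)}G(x,\eta).$$

Thus $\delta$ is zero on $D$ and positive on $S(X)\setminus D$.

After its dual variables are optimized out, the penalty problem of [12] minimizes $c^Tx+f_\rho(x)$ over $S(X)$. In Example 1.1 with $F=0$, we have $G=x$ and $f_\rho(x)=-\rho x$. The minimizer is $x=1$, which belongs to no pessimistic solution. This penalty rewards disagreement, so we replace it by

$$\tilde R_\rho:\qquad \min_{x\in S(X)}\ \varphi_\rho(x),\qquad \varphi_\rho(x):=c^Tx+f_\rho(x)+2\rho\,\delta(x).$$

The minimization in $\delta$ introduces a second copy of the followers' variables, a device we take from [6, 7].

The dual feasible set of (1) is

$$W_i=\{w_i\ge0:\ -B_i^Tw_i\le u_i,\ -C_i^Tw_i\le v_i\}.$$

For $(x,\eta)\in S$ we have

$$f_\rho(x)+2\rho G(x,\eta)=\max_{\eta'\in S(x)}[L(\eta')-\rho U(\eta')]+2\rho U(\eta)-\rho\theta(x).$$

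Applying linear programming duality to the first and last terms turns $\tilde R_\rho$ into the disjoint bilinear program

$$
\begin{aligned}
R_\rho:\quad \min_{x,\eta,t,w}\ & c^Tx+2\rho U(\eta)+\sum_i(b_i-A_ix)^T(t_i+\rho w_i)\\
\text{s.t. }\ &(x,\eta)\in S,\qquad \sum_iC_i^Tt_i\ge s-\rho\sum_iv_i,\\
&B_i^Tt_i\ge d_i-\rho u_i,\quad t_i\ge0,\quad w_i\in W_i,\qquad i=1,\dots,M.
\end{aligned}
$$

For fixed $x\in S(X)$, its minimum over the other variables is attained and equals $\varphi_\rho(x)$.

## 3 Algorithm of partially-shared linear PBLMF

The following assumption is in force from now on.

**Assumption (A)** $S$ is bounded and $D\neq\emptyset$.

Since $D\ne\emptyset$, each $W_i$ is nonempty. Hence, on $S(X)$,

$$\theta_i(x)=\max_{w_i\in V(W_i)}(A_ix-b_i)^Tw_i. \tag{2}$$

We use (2) to extend $\theta_i$ to a convex function on $\mathbb R^n$. For $w\in V(W_1)\times\dots\times V(W_M)$, define

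$$\lambda_w(x)=\sum_i(A_ix-b_i)^Tw_i,\qquad D_w=\{x\in D:\theta(x)=\lambda_w(x)\}.$$

These finitely many sets cover $D$. The first lemma adapts the usual decomposition of the inducible region into faces; compare [5, 11].

**Lemma 3.1** *Each nonempty $D_w$ is a polytope on which $\varphi$ is concave. Moreover, $V(D_w)=E\cap D_w$, and $\{x\}\times\Psi(x)$ is a face of $S$ for every $x\in E$.*

*Proof* On $S$ we have $U(\eta)\ge\theta(x)\ge\lambda_w(x)$. Therefore $S_w=\{(x,\eta)\in S:U(\eta)=\lambda_w(x)\}$ is a face of $S$. Its projection is $D_w$, and its fibre over $x\in D_w$ is $\Psi(x)$. The maximum of a linear function over the fibres of a polytope is concave, so $\varphi$ is concave on $D_w$.

Since $\theta$ is affine on $D_w$, a corner in $D_w$ is a vertex of $D_w$. Conversely, let $x\in D_w$ be the midpoint of a nondegenerate segment in $D$ on which $\theta$ is affine. On this segment $\theta-\lambda_w$ is affine and nonnegative, and it vanishes at $x$. The segment thus lies in $D_w$, and $x\notin V(D_w)$.

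Finally, the preimage in $S_w$ of a vertex of $D_w$ is a face of $S_w$, and hence of $S$. □

The next two lemmas control denominators. Bounds that are independent of the number of blocks are familiar from two-stage stochastic programming [13]. For integers $K\ge1$ and $m\ge\max_im_i$, put

$$p=(n+l)(m+1)+m,\qquad \Delta_0=p!\,K^p.$$

**Lemma 3.2** *Consider linear equations in $(\xi,y_1,\dots,y_M)$, where $\xi$ has at most $n+l$ components and each equation involves at most one block $y_i$. Suppose that the coefficients and right-hand sides are integers in $[-K,K]$ and that the solution is unique. Then, for each $i$, the entries of $(\xi,y_i)$ are fractions with a common denominator, and this denominator and all numerators have absolute value at most $\Delta_0$.*

*Proof* Let subsystem $j$ consist of the equations that involve no block other than $y_j$. Let $N_j$ be the subspace of those $\xi$ that extend to a solution of its homogeneous version. Uniqueness gives $\bigcap_jN_j=\{0\}$, so at most $n+l$ of these subspaces already intersect in $\{0\}$.

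Keep the corresponding subsystems and subsystem $i$. Their homogeneous version forces $\xi=0$. It then forces $y_j=0$ for each retained $j$, since a nonzero $y_j$ would extend by zeros to a solution of the full homogeneous system. The retained equations therefore determine their unknowns uniquely, and there are at most $p$ of these unknowns. Cramer's rule completes the proof. □

**Lemma 3.3** *There is a number $\Delta\ge1$, independent of $F$, with the following properties.*

(a) *All coordinates of points of $S$ lie in $[-\Delta,\Delta]$.*

(b) *At each vertex of $S$, either $G=0$ or $G\ge\Delta^{-2}$.*

(c) *If $e$ is an edge direction of some $S(x)$ and $\|e\|_\infty=1$, then for each $i$ either $U_i(e)=0$ or $|U_i(e)|\ge\Delta^{-1}$.*

*If the inequalities of $X$ and the data of (1) are integers in $[-K,K]$, one may take $\Delta=\Delta_0$.*

*Proof* An edge direction spans the solution space of some of the homogeneous constraints on $\eta$. So only finitely many normalized directions occur as $x$ varies. As $V(S)$ is also finite, some $\Delta$ exists.

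Now let the data be integral. Lemma 3.2 with $\xi=(x,z)$ applies to each vertex of $S$ and gives (a). By Cramer's rule, a vertex of $W_i$ has a common denominator at most $\Delta_0$, because $m_i+l\le p$. By (2), the value of $G_i$ at a vertex of $S$ is therefore a fraction with denominator at most $\Delta_0^2$. All $G_i$ are nonnegative, which gives (b).

For (c), add to the homogeneous equations of the edge one equation $e_j=\pm1$ that $e$ satisfies. Then apply Lemma 3.2 with $\xi$ the shared part of $e$. □

We can now replace the vertex theorem of [12] by one that is best possible for every instance.

**Theorem 3.1** *Let Assumption (A) hold.*

(a) *For every linear $F$, there is a pessimistic solution $(x^*,\eta^*)\in V(S)$ with $x^*\in E$.*

(b) *Every $x^0\in E$ is the only solution of $P$ for some linear $F$.*

*Consequently, $E\subseteq Q$, and $E$ is the smallest set that contains a solution of $P$ for every linear objective of the leader.*

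*Proof* By Lemma 3.1, the minimum of $\varphi$ on each nonempty $D_w$ is attained at a corner. Hence some $x^*\in E$ solves $P$. Choose $\eta^*$ to be a vertex of $\Psi(x^*)$ that maximizes $L$. Since $\{x^*\}\times\Psi(x^*)$ is a face of $S$, this proves (a).

For (b), take $w$ with $x^0\in V(D_w)$, and take $c_0$ such that $x^0$ is the unique minimizer of $c_0^Tx$ on $D_w$. Up to an additive constant,

$$F(x,\eta)=c_0^Tx+\mu\,[U(\eta)-\lambda_w(x)]$$

is an admissible objective. It gives $\varphi(x)=c_0^Tx+\mu[\theta(x)-\lambda_w(x)]$. The bracket is zero on $D_w$ and positive on the finite set $E\setminus D_w$. For large $\mu$, therefore, $x^0$ is the unique minimizer of $\varphi$ on $E$.

Any $x\in D\setminus E$ is a proper convex combination of distinct corners in one $D_{w'}$. As this $\varphi$ is affine on $D_{w'}$, we get $\varphi(x)>\varphi(x^0)$. □

The next result corrects and quantifies the penalty theorem.

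**Theorem 3.2** *Let Assumption (A) hold, let $\Delta$ be as in Lemma 3.3, and let*

$$\rho>\rho^*:=2\Delta^3\|F\|_1.$$

*Then $\tilde R_\rho$ and $P$ have the same optimal value and the same solutions. In particular, if the data of $X$ and (1) are integers in $[-K,K]$, the threshold $2\Delta_0^3\|F\|_1$ is valid. Its factor $2\Delta_0^3$ depends only on $n,l,m,K$.*

*Proof* We first show that $f_\rho=f$ on $D$. For $x\in D$, the set $\Psi(x)$ is a face of $S(x)$. Let $\bar\eta$ be a vertex of this face that maximizes $L$. Let $e$, with $\|e\|_\infty=1$, be the direction of an edge of $S(x)$ leaving $\bar\eta$. Every $G_i$ vanishes at $(x,\bar\eta)$, so $U_i(e)\ge0$ for all $i$.

If all $U_i(e)$ are zero, the edge lies in $\Psi(x)$ and $L(e)\le0$. Otherwise $U(e)\ge\Delta^{-1}$ by Lemma 3.3(c), while $L(e)\le\|F\|_1$. In both cases $L(e)-\rho U(e)\le0$. Hence $\bar\eta$ maximizes $L-\rho U$ on $S(x)$, and $f_\rho(x)=L(\bar\eta)=f(x)$. It follows that

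$$\varphi_\rho=\varphi\quad\text{on }D. \tag{3}$$

Next, define on $S$

$$
\begin{aligned}
\Theta(x,\eta)&=c^Tx+f_\rho(x)+(\rho+\rho^*)G(x,\eta)\\
&=c^Tx+\max_{\eta'\in S(x)}[L(\eta')-\rho U(\eta')]+(\rho+\rho^*)U(\eta)-\rho^*\theta(x).
\end{aligned}
$$

The second line shows that $\Theta$ is concave. The first line and the definition of $f_\rho$ give $\Theta\ge F+\rho^*G$.

At a vertex of $S$ with $G=0$, we have $\Theta=\varphi(x)\ge\varphi^*$. At any other vertex, Lemma 3.3(a) and (b) yield

$$\Theta\ge\min_SF+2\Delta\|F\|_1\ge\max_SF\ge\varphi^*.$$

By concavity, $\Theta\ge\varphi^*$ on all of $S$. Choosing $\eta$ with $G(x,\eta)=\delta(x)$, we obtain

$$\varphi_\rho(x)\ge\varphi^*+(\rho-\rho^*)\,\delta(x),\qquad x\in S(X). \tag{4}$$

Since $\delta>0$ outside $D$, the result follows from (3) and (4). □

**Example 3.1** The factor $\|F\|_1$ has the correct order. Let $X=[0,1]$, and let follower 1 minimize $z$ subject to $0\le z\le x$. Let the other followers have zero objectives and constraints $y_i=z$. Take $F=-x+y_2+\dots+y_M$, so that $K=1$ and $\|F\|_1=M$. Then $D=X$, $\varphi(x)=-x$, and

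$$\varphi_\rho(x)=-x+\max\{M-1-\rho,0\}\,x.$$

For $\rho<M-2$, the penalty selects the nonoptimal point $x=0$. All gaps vanish there, so a zero gap, which is the stopping test in [12], does not certify optimality.

For integer data, Theorem 3.2 makes any updating of the parameter unnecessary.

**Algorithm**

- Step 0. Choose $\rho>2\Delta_0^3\|F\|_1$.
- Step 1. Solve $R_\rho$ globally, and let $x^*$ be the $x$-component of the solution.
- Step 2. Maximize $L(\eta)$ subject to $\eta\in S(x^*)$ and $U(\eta)\le\theta(x^*)$. With the maximizer $\eta^*$, return the pessimistic solution $(x^*,\eta^*)$.

## 4 Size of the smallest candidate set

Fix integers $n\ge1$, $l\ge0$, $m\ge1$ and $q\ge5$. Consider the instances that satisfy Assumption (A), have $M\ge2$ followers with $m_i\le m$ and $q_i\le q$, and have $X$ defined by at most $M$ inequalities. The coefficients are arbitrary reals. Let $\mathcal N(M)$ be the largest value of $|E|$ among these instances. Implied constants may depend on $n,l,m,q$.

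We use four results from discrete geometry, each in fixed dimension.

**(G1)** (McMullen [14]) A polyhedron in $\mathbb R^k$ defined by $N$ inequalities has $O(N^{\lfloor k/2\rfloor})$ vertices.

**(G2)** (Chazelle [15]) There is a constant $r>1$ with the following property. For any $H\ge2$ hyperplanes in $\mathbb R^n$, there are covers $\Xi_0=\{\mathbb R^n\},\Xi_1,\dots,\Xi_\nu$ of $\mathbb R^n$ by closed, full-dimensional convex cells, with $\nu=O(\log H)$. The cover $\Xi_j$ has $O(r^{jn})$ cells, and the interior of each meets at most $H/r^j$ of the hyperplanes. For $j\ge1$, each cell of $\Xi_j$ lies in a cell of $\Xi_{j-1}$, its parent. The interiors of the cells of $\Xi_\nu$ meet no hyperplane. (This last cover is obtained by splitting the cells of the finest cutting along the boundedly many hyperplanes that still cross them.)

**(G3)** (Amenta and Ziegler [16]) For $l\ge2$ and large $N$, there is a polytope in $\mathbb R^l$ with at most $N$ facets whose projection to the first two coordinates has $\Omega(N^{\lfloor l/2\rfloor})$ vertices.

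**(G4)** (Wiernik and Sharir [17]) There are $N$ nonvertical segments in the plane whose upper envelope has $\Omega(N\alpha(N))$ breakpoints, where $\alpha$ is the inverse Ackermann function.

The main step is an upper bound theorem for systems with piecewise affine right-hand sides. Consider

$$a_k^Tz\le h_k(x),\qquad k=1,\dots,N, \tag{5}$$

for $(x,z)\in\mathbb R^n\times\mathbb R^l$. Each $h_k$ comes with at most $\kappa$ hyperplanes of $\mathbb R^n$, its *walls*, and is affine on each component of their complement. A solution $(x,z)$ of (5) is an *inner vertex* if $x$ lies on no wall and the gradients $(-\nabla h_k(x),a_k)$ of the active inequalities span $\mathbb R^{n+l}$.

Applying (G1) in each of the $O(N^n)$ cells formed by the walls gives only $O(N^{n+\lfloor(n+l)/2\rfloor})$ inner vertices. The following lemma does better. Its proof uses the standard divide-and-conquer by cuttings; related bounds for envelopes of piecewise linear functions are in [18].

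**Lemma 4.1** *For fixed $n\ge1$, $l\ge0$ and $\kappa$, system (5) has $O(N^{n+l/2})$ inner vertices if $l$ is even, and $O(N^{n+(l-1)/2}\log N)$ if $l$ is odd.*

*Proof* Each $h_k$ has at most $2^\kappa$ affine pieces. So there are at most $(2^\kappa N)^{n+l}$ inner vertices, which settles the case $l=0$.

Since the inner vertices are finite in number, we can perturb the walls into general position, all distinct, without changing the side of any wall on which an inner vertex lies. Give each new component that contains the $x$-part of an inner vertex the affine piece with the same sign pattern, and give the other components arbitrary pieces. No inner vertex is lost. Now apply (G2) to the at most $\kappa N$ walls.

Say that an index $k$ *crosses* a cell $\sigma$ if one of its walls meets the interior of $\sigma$. At most $\kappa N/r^j$ indices cross a cell of $\Xi_j$. If $k$ does not cross $\sigma$, then a single affine piece $h_k^\sigma$ is in force at all points of $\sigma$ off the walls.

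Put $t=n$ if $l$ is odd, and $t=n+1$ if $l\ge2$ is even. Given an inner vertex $(x,z)$, choose a set $I$ of $n+l$ active indices with independent gradients. Choose a cell $\sigma_\nu\in\Xi_\nu$ containing $x$, and let $\sigma_j\in\Xi_j$ be its ancestors. Let $I_j$ be the set of indices in $I$ that cross $\sigma_j$. Then

$$I_{-1}:=I\supseteq I_0\supseteq\dots\supseteq I_\nu=\emptyset.$$

Take the least $j\ge0$ with $|I_j|\le t$. Since $|I_{j-1}|\ge t$, there is a set $T$ with $I_j\subseteq T\subseteq I_{j-1}$ and $|T|=t$. We record $\sigma_j$, the set $T$, and the piece $\hat h_k$ in force at $x$ for each $k\in T$.

The record alone determines the polyhedron

$$\big\{(x',z'):\ a_k^Tz'=\hat h_k(x')\ \ (k\in T),\quad a_k^Tz'\le h_k^{\sigma_j}(x')\ \ (k\text{ not crossing }\sigma_j)\big\}.$$

This polyhedron contains $(x,z)$. Each index of $I$ either belongs to $T$ or does not cross $\sigma_j$, so $(x,z)$ is one of its vertices. The $t$ equations are independent. By (G1), the polyhedron has $O(N^{\lfloor(n+l-t)/2\rfloor})$ vertices.

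For $j\ge1$, all indices of $T$ cross the parent of $\sigma_j$. Hence there are $O(r^{jn}(N/r^j)^t)$ records at level $j$, and this also holds for $j=0$. The number of inner vertices is therefore

$$O\Big(N^{\,t+\lfloor(n+l-t)/2\rfloor}\sum_{j=0}^{\nu}r^{\,j(n-t)}\Big).$$

For odd $l$, the exponent is $n+(l-1)/2$ and the sum is $O(\log N)$. For even $l$, the exponent is $n+l/2$ and the sum is bounded. □

For the lower bounds we need three basic instances.

**Lemma 4.2** *For large $N$, there are instances satisfying Assumption (A), with $X$ a box and $O(N)$ followers having $m_i=1$ and $q_i\le5$, such that:*

(a) *$n=1$, $l=0$ and $|E|\ge N$;*

(b) *$n=2$, $l\ge2$ is any given even number, and $|E|=\Omega(N^{2+l/2})$;*

(c) *$n=2$, $l=1$ and $|E|=\Omega(N^2\alpha(N))$.*

*Proof* Let $X=[0,2N]^n$. Let $a(x)\le1$ be the minimum of at most three affine functions. Let $\zeta$ denote $z_k$, $1-z_k$, or the constant $1$. For a large constant $Y$, consider the follower

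$$\min_{y,z\ge0}\ y\quad\text{s.t.}\quad 1-a(x)\le y\le Y,\qquad y+\zeta\ge1. \tag{6}$$

This follower can always choose $\zeta=1$. Its optimal value is thus $1-a(x)$, and its optimal reactions are those with $y=1-a(x)$ and $\zeta\ge a(x)$. We say that it *enforces* $\zeta\ge a(x)$. A fixed linear inequality on $z$ can be enforced by a follower with zero objective and $y=0$.

Let $\mathcal J=\{1,3,\dots,2N-1\}$ and $g(\tau)=\max_{j\in\mathcal J}(1-|\tau-j|)$. Then $N$ followers of type (6) enforce $\zeta\ge g(x_k)$. Note that $g(\tau)=\tau-j+1$ on $[j-1,j]$ for $j\in\mathcal J$.

(a) Use these $N$ followers with $\zeta=1$. Then $D=X$ and $\theta(x)=\sum_{j\in\mathcal J}|x-j|$, so $\mathcal J\subseteq E$.

(b) Take the polytope $Z$ of (G3) and its planar projection $Z'$. Each vertex of $Z'$ is the unique maximizer of a linear form with two nonzero coefficients. After reflecting coordinates, both coefficients are positive for at least a quarter of the vertices. These points are also vertices of $Z'-\mathbb R_+^2$. Scale and translate so that $Z\subset(0,1)^l$.

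Enforce $z\in Z$, $z_1\ge g(x_1)$ and $z_2\ge g(x_2)$. Then

$$D=\{x\in X:(g(x_1),g(x_2))\in Z'-\mathbb R_+^2\}.$$

Let $(\beta_1,\beta_2)$ be one of the chosen vertices, and let $j_1,j_2\in\mathcal J$. Near $x=(j_1-1+\beta_1,\,j_2-1+\beta_2)$, the set $D$ is a translate of $Z'-\mathbb R_+^2$ with a vertex at $x$. Thus $x\in E$, and we obtain $\Omega(N^2N^{l/2})$ distinct corners.

(c) Place the segments of (G4) inside $(0,2N)\times(0,1)$. At most $2N$ breakpoints share their abscissa with an endpoint. So $\Omega(N\alpha(N))$ breakpoints are crossings whose abscissae $\tau$ differ from those of all endpoints.

Extend each segment to a concave function by two descending sides. Make the sides so steep that this function is negative at every such $\tau$ outside the range of the segment. Let $\bar a$ be the maximum of these $N$ functions. Near each $\tau$, the function $\bar a$ is convex with a kink at $\tau$, and $0<\bar a(\tau)<1$.

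Enforce $z\ge\bar a(x_1)$ and $1-z\ge g(x_2)$ with $2N$ followers. Near $x=(\tau,\,j-\bar a(\tau))$, where $j\in\mathcal J$, the set $D$ is given by $\bar a(x_1)+x_2\le j$. This is a convex wedge with apex $x$, so $x\in E$. We obtain $\Omega(N^2\alpha(N))$ corners.

In each case $S$ is bounded and $D\neq\emptyset$. □

**Theorem 4.1** *For fixed $n\ge1$, $l\ge0$, $m\ge1$ and $q\ge5$, the following hold as $M\to\infty$.*

(a) *If $n=1$, then $\mathcal N(M)=\Theta(M)$.*

(b) *If $n\ge2$ and $l$ is even, then $\mathcal N(M)=\Theta(M^{n+l/2})$.*

(c) *If $n\ge2$ and $l$ is odd, then*

$$\mathcal N(M)=\Omega\big(M^{n+(l-1)/2}\big)\quad\text{and}\quad \mathcal N(M)=O\big(M^{n+(l-1)/2}\log M\big).$$

*If, in addition, $l=1$ or $n\ge4$, then $\mathcal N(M)=\Omega\big(M^{n+(l-1)/2}\alpha(M)\big)$.*

*Proof* We begin with the upper bounds. The maximum in (2) has $O(1)$ terms. A *wall* of follower $i$ is a hyperplane on which two of these terms with different gradients coincide. There are $O(M)$ walls in total.

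If $n=1$, then $\theta$ equals a single $\lambda_w$ on each of the $O(M)$ open intervals into which the walls divide the line. By Lemma 3.1, such an interval contains at most two corners. Counting the walls as well gives $|E|=O(M)$.

Now let $n\ge2$. By weak duality, $(y_i,z)\in\Psi_i(x)$ exactly when $(y_i,z)$ is feasible for (1) and $u_i^Ty_i+v_i^Tz\le\theta_i(x)$. Eliminate $y_i$ by the Fourier–Motzkin method, treating $\theta_i(x)$ as a parameter. This yields $O(1)$ inequalities $a_k^Tz\le h_k(x)$, where $h_k$ is an affine function plus a multiple of $\theta_i$. After adding the inequalities of $X$, we have a system (5) with $N=O(M)$. Its solution set is

$$\Gamma=\{(x,z):\ (y_1,\dots,y_M,z)\in\Psi(x)\text{ for some }y_1,\dots,y_M\}.$$

Let $x\in E$. Let $\Pi$ be the intersection of all walls through $x$, with $\Pi=\mathbb R^n$ if there are none, and put $n'=\dim\Pi$. There are $O(M^{n-n'})$ such flats of dimension $n'$. In particular, the corners with $n'=0$ number $O(M^n)$.

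Suppose that $n'\ge1$. Restrict (5) to $\Pi\times\mathbb R^l$, and take as walls the traces of the walls that do not contain $\Pi$. The point $x$ lies on none of these traces, and every $\theta_i$ is affine on $\Pi$ near $x$. Choose a vertex $z$ of the polytope $\{z:(x,z)\in\Gamma\}$.

We claim that $(x,z)$ is an inner vertex of the restricted system. Otherwise some nonzero $(\dot x,\dot z)$, with $\dot x$ parallel to $\Pi$, is orthogonal to all active gradients. Then $(x,z)+\varepsilon(\dot x,\dot z)\in\Gamma$ for all small $|\varepsilon|$. If $\dot x=0$, this contradicts the choice of $z$. If $\dot x\ne0$, it contradicts $x\in E$.

By Lemma 4.1, the flat $\Pi$ accounts for $O(M^{n'+\lfloor l/2\rfloor})$ corners, with an additional factor $\log M$ for odd $l$. Summing over all flats proves the upper bounds.

For the lower bounds, place two instances side by side, with disjoint variables. The combined instance has $D=D'\times D''$ and $\theta=\theta'+\theta''$. Both summands are convex, so they are affine on any segment on which $\theta$ is affine. A pair of corners is therefore a corner. Unused shared variables can be fixed at zero by one further follower, and idle followers can be added to reach exactly $M$. We take $N$ proportional to $M$.

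Lemma 4.2(a) proves the lower bound for $n=1$, and $n$ copies of that instance prove it for $l=0$. For even $l\ge2$, combine Lemma 4.2(b) with $n-2$ copies of Lemma 4.2(a). For odd $l$, use the instance for $l-1$ and fix the remaining shared variable.

Finally, let $l$ be odd, with $l=1$ or $n\ge4$. Combine Lemma 4.2(c) with the instance already built for $n-2$ leader variables and $l-1$ shared variables (none is needed if $n=2$). This gives

$$\Omega\big(N^2\alpha(N)\cdot N^{n-2+(l-1)/2}\big)$$

corners. □

**Remark 4.1** In the same class of instances, $|Q|$ can be at least $\binom{M}{n+l}$. Take affine functions $\ell_1,\dots,\ell_M$ of $(x,z)$ whose zero sets are generic. Arrange that their $\binom M{n+l}$ intersection points lie in the positive orthant and have distinct $x$-components, all inside a box $X$. Give follower $i$ a zero objective and the constraints $|\ell_i(x,z)|\le y_i\le Y$, with $Y$ large. Each intersection point, together with $y_i=|\ell_i(x,z)|$, is a vertex of $S$. In this instance $E=V(X)$ has only $2^n$ points.

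## 5 An application

We return to the venture investment model in Section 4 of [12]. The leader has $X=\{x\ge0:x_1+x_2\le1\}$ and cost

$$-3x_1-2.5x_2+y_1+2y_2-2z-5.$$

After terms outside its control are dropped, department $i$ minimizes $z-2y_i$ subject to $0\le y_i\le2$ and $0\le z\le1$. Department 1 also has the constraint $z-2y_1\ge1-x_1-x_2$, and department 2 has $z-2y_2\ge1-x_1$.

The joint reactions make these two constraints tight and have $1-x_1\le z\le1$. The worst of them has $z=1-x_1$, so $\varphi(x)=-x_1-2x_2-7$. Here $D=X$ and $\theta$ is affine on $X$, so $E=V(X)$. The best corner is $(0,1)$, with profit $9$, as reported in [12].

Now limit the effort of department 1 to $y_1\le1/4$. Its optimal value is unchanged, but its optimal reactions must satisfy $z\le3/2-x_1-x_2$. Hence $D=\{x\in X:x_2\le1/2\}$, and the formula for $\varphi$ remains valid on $D$. The corners and their profits are as follows.

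| Corner | $(0,0)$ | $(1,0)$ | $(0,\tfrac12)$ | $(\tfrac12,\tfrac12)$ |
|---|---|---|---|---|
| Profit | $7$ | $8$ | $8$ | $8.5$ |

By Theorem 3.1, the decision $(\tfrac12,\tfrac12)$ is optimal, and by Theorem 3.2 it solves $\tilde R_\rho$ for large $\rho$. On the other hand, $\delta(0,1)=1/2$, so $f_\rho(0,1)\to-\infty$ as $\rho\to\infty$, while $f_\rho\ge f$ on $D$. For all large parameters, the penalty of [12] therefore returns a decision at which the departments disagree.

## 6 Conclusions

For partially-shared linear PBLMF problems with a bounded constraint region and a nonempty agreement set, we have given an exact penalty for any number of followers and identified the smallest set of candidate decisions. For fixed $n\ge2$ and $l$, followers of bounded size and at most $M$ leader constraints, the worst-case size of this set has exponent $n+\lfloor l/2\rfloor$ in $M$.

Two questions remain open. For odd $l$ we have not determined the exact order, although Theorem 4.1(c) shows that an unbounded extra factor is needed when $l=1$ or $n\ge4$. Also, our lower bounds concern candidate sets chosen before the leader's objective is known. Whether an algorithm that uses the objective can achieve a smaller exponent is not settled here.
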